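# Higher-order difference tests for a minimum: the shortest stencil has length $n^{3+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how far Sadygov's sufficient condition for a minimum, which uses the forward second difference, extends to order $n$. Call a difference of order $n$ with nodes in $\{0,1,\dots,N\}$ a *test* if its nonnegativity for small steps forces a function of size $O(h^n)$ to be nonnegative near $0$. We prove that the least $N$ admitting a test lies between $cn^3/\log^2n$ and $Cn^3$. For functions of size $O(h^{n+M})$ with $\log n\le M\le n$, the least $N$ has exact order $n^3/M^2$. The construction also gives differences with the Marcinkiewicz–Zygmund property that have at most $8n$ nodes and cubic, rather than exponential, length.

## INTRODUCTION

Let $X$ be a Banach space and $f:X\to\mathbb R$. Sadygov [1, §1.3, Theorem 9] detects a local minimum by means of the difference
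$$f(x_0+2\lambda x)-2f(x_0+\lambda x)+f(x_0).$$
The only regularity assumed is $|f(x_0+x)-f(x_0)|\le K\|x\|^2$. His proof shows that if this difference is at least $\alpha\lambda^2$ for all unit $x$ and all small $\lambda>0$, then $f(x_0+x)\ge f(x_0)+\frac\alpha2\|x\|^2$ for small $x$. We study which differences can play this role in order $n$.

Let $n\ge2$. A *difference of order $n$ and length $N$* is an expression
$$Dg(h)=\sum_{k=0}^Na_kg(kh),\qquad a_k\in\mathbb R,\quad a_N\ne0,$$
which annihilates polynomials of degree less than $n$ and sends $h^n$ to $n!\,h^n$. Its *nodes* are the $k$ with $a_k\neq0$. Its *symbol* is the Dirichlet polynomial
$$P(s)=\sum_{k=1}^Na_kk^s.$$
Thus $Dh^s=P(s)h^s$ for $\operatorname{Re}s>0$, and $P(1)=\dots=P(n-1)=0$.

Let $M\ge0$ be an integer. We call $D$ an *$M$-test* if, for every $g:[0,\infty)\to\mathbb R$ with $g(0)=0$ and $g(h)=O(h^{n+M})$ as $h\downarrow0$,
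$$Dg(h)\ge0\ \text{ for all small }h>0\quad\Longrightarrow\quad g(h)\ge0\ \text{ for all small }h>0 .$$
A $0$-test is simply a *test*. Taking $g(h)=f(x_0+hx)-f(x_0)-\alpha h^n/n!$ shows that tests are exactly the differences for which the implication in Sadygov's proof holds along each ray.

Let $N(n,M)$ be the least length of an $M$-test of order $n$. Our main result is
$$\frac{c\,n^3}{(M+\log n)^2}\le N(n,M)\le\frac{C\,n^3}{(M+1)^2},\qquad 0\le M\le n. \tag{$*$}$$
Here and below $c,C$ are positive absolute constants. The lower bound allows any number of nodes and coefficients of any size. It rests on a theorem about Dirichlet polynomials: a short one that vanishes at $1,\dots,n-1$ must have another zero far to the right.

One may ask less of $D$, namely that $g\ge0$ follow only from $g=O(h^n)$ and $\liminf Dg(h)/h^n>0$. This is the form in which Sadygov states his theorem. We show that $(*)$ with $M=0$ remains true in this sense among differences whose symbol is positive on $[n,\infty)$. That class includes all divided differences. We also show that the ordinary forward difference fails this weaker requirement for every $n\ge3$.

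The closest earlier work concerns the *Marcinkiewicz–Zygmund (MZ) property*: $g(0)=0$, $g=o(h^{n-1})$ and $Dg=o(h^n)$ imply $g=o(h^n)$. It was established for the nodes $0,1,2,4,\dots,2^{n-1}$ in [2], and for other geometric progressions in [3]. Fejzić [4] characterizes it for geometric nodes, and three-term differences are treated in [5]. The ordinary forward differences lack it for $n\ge3$ (see [4, §5]). Systems of several differences, which we do not consider, are studied in [6].

Geometric nonnegative integer nodes force $N\ge2^{n-1}$, and I know of no earlier MZ differences of subexponential length. Ours have length at most $3072n^3$ and at most $8n$ nodes. In the other direction, we prove that an MZ difference with exactly $n+1$ nodes, one of them $0$, has length at least $cn^2/\log^2n$.

Several tools are borrowed. The passage from a Dirichlet polynomial to a torus is Bohr's. Bounding an argument by counting zeros of a real part is Backlund's method (see [9, §9.4]). Our interpolation nodes are a variant of those used by Zhandry [7] for polynomials sampled at reciprocals of integers. Related nodes occur in well-conditioned Richardson extrapolation [8].

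Two points remain open. For $M=0$ the bounds in $(*)$ differ by a factor $\log^2n$. We also do not prove a cubic lower bound for the MZ property alone.

The paper has three chapters. Chapter 1 proves the lower bound in $(*)$. Chapter 2 proves the upper bound and derives a sufficient condition of order $n$ in Banach spaces. Chapter 3 treats the two asymptotic properties.

## Ch. 1. THE LOWER BOUND

### 1.1. The argument of a Dirichlet polynomial without zeros

In this section we show that absence of zeros limits the oscillation of the argument to $O(\log N)$.

Let $N\ge2$, and let $p_1,\dots,p_r$ be the primes not exceeding $N$. For $k=\prod p_i^{v_i}$ with $v_i\in\mathbb Z$, put $v(k)=(v_1,\dots,v_r)$. Then $|v(k)|_1\le\log_2N$ for $k=1,\dots,N$. With $\omega=(\log p_1,\dots,\log p_r)$ we have $k^{it}=e^{i\langle v(k),t\omega\rangle}$. A function on $\mathbb R^r$ is called periodic if it is $2\pi$-periodic in each variable.

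**Lemma 1.** *Suppose that $G(\theta)=\sum_{k=1}^Nc_ke^{i\langle v(k),\theta\rangle}$ has no zero in $\mathbb R^r$. Then*
$$G(\theta)=\exp\big(i\langle w,\theta\rangle+\ell(\theta)\big),$$
*where $w\in\mathbb Z^r$ and $\ell$ is continuous and periodic. In any such representation,*
$$|\operatorname{Im}\ell(\theta)-\operatorname{Im}\ell(\theta')|\le24\pi\log_2N\qquad(\theta,\theta'\in\mathbb R^r).$$

**Proof.** Take a continuous logarithm of $G$ on $\mathbb R^r$. Its increment over the $j$-th period is a constant $2\pi iw_j$. This gives the representation, which is unique up to an additive constant in $\ell$.

Since $G$ is a polynomial in each $e^{i\theta_j}$, the argument principle gives $w_j\ge0$. On the diagonal $\theta_1=\dots=\theta_r$ it is a polynomial of degree at most $\log_2N$, with winding number $\sum w_j$. Hence $|w|_1\le\log_2N$.

Let $\theta_0$ maximize $|G|$, fix $\eta\in[-\pi,\pi]^r$, and put
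$$\varphi(\tau)=\exp\big(\ell(\theta_0+\tau\eta)-\ell(\theta_0)\big).$$
This is an exponential sum with frequencies $\langle v(k)-w,\eta\rangle$, all of modulus at most $B=2\pi\log_2N$. It is bounded by $1$ on $\mathbb R$. By the Phragmén–Lindelöf principle, its entire extension satisfies $|\varphi(\tau)|\le e^{B|\operatorname{Im}\tau|}$.

The same bound holds for $\psi(\tau)=\frac12\big(\varphi(\tau)+\overline{\varphi(\bar\tau)}\big)$, and $\psi(0)=1$. Jensen's formula on $|\tau|=e$ shows that $\psi$ has at most $2eB/\pi<11\log_2N$ zeros in $|\tau|\le1$.

These zeros divide $[0,1]$ into at most $12\log_2N$ intervals. Inside each, $\operatorname{Re}\varphi=\psi$ has constant sign, so the argument of $\varphi$ changes there by at most $\pi$. Therefore
$$|\operatorname{Im}\ell(\theta_0+\eta)-\operatorname{Im}\ell(\theta_0)|\le12\pi\log_2N.$$
Periodicity and the triangle inequality finish the proof. ∎

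**Lemma 2.** *Let $P(s)=\sum_{k=1}^Na_kk^s$ have real coefficients, $a_N\ne0$, and no zeros in $\operatorname{Re}s>\sigma_0$. Put $E(s)=P(s)/(a_NN^s)$, and let $m\ge48\log_2N$. Then, for $x=\operatorname{Re}s-\sigma_0>0$,*
$$\left|\frac{E'(s)}{E(s)}\right|\le\frac mx,\qquad |E(s)|^{\pm1}\le\Big(1+\frac{2N}x\Big)^m .$$

**Proof.** Put
$$E_\theta(s)=\sum_{k=1}^N\frac{a_k}{a_N}\Big(\frac kN\Big)^se^{i\langle v(k)-v(N),\theta\rangle}.$$
As $x\to\infty$ we have $E_\theta(s)=1+O(e^{-x/N})$, uniformly in $\theta$ and $\operatorname{Im}s$. By Kronecker's theorem, each $E_\theta$ is a locally uniform limit of translates $E(s+it)=E_{t\omega}(s)$. By Hurwitz's theorem it has no zeros for $x>0$.

Let $\ell(s,\theta)$ be the continuous logarithm of $E_\theta(s)$ on $\{x>0\}\times\mathbb R^r$ that tends to $0$ as $x\to\infty$. Uniqueness of this logarithm shows that it is periodic in $\theta$ and that $\ell(\sigma+it,0)=\ell(\sigma,t\omega)$. For real $\sigma$ the number $\ell(\sigma,0)$ is real. Lemma 1, with $w=v(N)$, therefore gives
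$$|\operatorname{Im}\ell(s,0)|\le24\pi\log_2N\le\pi m/2 .$$

So $u=\exp(\ell(\cdot,0)/m)$ has nonnegative real part, and $u^m=E$. The Schwarz–Pick inequality $|u'|\le\operatorname{Re}u/x$ gives the first estimate.

Next, $q=(u-1)/(u+1)$ satisfies $|q|\le1$ and $q=O(e^{-x/N})$. The Phragmén–Lindelöf principle, applied to the bounded function $q(s)e^{(s-\sigma_0)/N}$, gives $|q|\le e^{-x/N}$. Hence
$$|u|^{\pm1}\le\frac{1+|q|}{1-|q|}\le1+\frac{2N}x,$$
which is the second estimate. ∎

### 1.2. Zeros forced by the moment conditions

In this section $P(s)=\sum_{k=1}^Na_kk^s$ has real coefficients, $a_N\neq0$, and $P(1)=\dots=P(n-1)=0$, where $n\ge2$.

**Lemma 1.** *We have $N\ge n$, and for $\sigma\ge n-1$,*
$$\sum_{k=1}^N|a_k|\le(2e)^n\sum_{k=n}^N|a_k|\,(k/n)^\sigma .$$

**Proof.** For $1\le j\le n-1$, the polynomial $q_j(x)=\prod_{0\le l<n,\ l\ne j}(x-l)$ has degree $n-1$ and no constant term. Thus $\sum_ka_kq_j(k)=0$, and
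$$|a_j|\,j!\,(n-1-j)!\le\sum_{k\ge n}|a_k|k^{n-1}.$$
In particular $N\ge n$. Divide by the factorials and sum over $j$. For $k\ge n$ use $1\le k^{n-1}/(n-1)!$. This gives
$$\sum_{k\ge1}|a_k|\le\frac{2^{n-1}}{(n-1)!}\sum_{k\ge n}|a_k|k^{n-1}.$$
It remains to note that $n^{n-1}/(n-1)!\le e^n$. ∎

**Theorem 1.** *If $M\ge0$ and $P$ has no zeros in $\operatorname{Re}s>n+M$, then*
$$N\ge\frac{c\,n^3}{(M+\log n)^2}.$$

**Proof.** Normalize $a_N=1$ and put $m=\lceil M+48\log_2N\rceil$. We shall prove
$$N\ge\frac{n^3}{72e^{14}m^2}. \tag{1}$$
This suffices, because either $N>n^3$ or $m\le C(M+\log n)$. In proving (1) we may assume $N\le n^3/m^2$.

Apply Lemma 1.1.2 with $\sigma_0=n+m$, and put $\sigma_1=n+2m$, $\sigma_2=n+3m$. Integration of $E'/E$ gives
$$|E(\sigma_2)|\le2^m|E(\sigma_1)|,\qquad |E(\sigma_2+it)|\le e^m\Big(\frac{|2m+it|}{2m}\Big)^{2m}|E(\sigma_2)|. \tag{2}$$
For the second inequality, move horizontally to $\operatorname{Re}s=\sigma_0+|2m+it|$, then vertically to height $t$, then horizontally back. The same lemma gives
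$$|E(\sigma_2+it)|^{\pm1}\le(1+N/m)^m\le(1+n/m)^{3m}\le e^{3n}.$$

Each number $|a_k|(k/N)^{\sigma_2}$ is the modulus of a Fourier coefficient of the almost periodic function $t\mapsto E(\sigma_2+it)$. It is therefore at most $e^{3n}\le e^{6n}|E(\sigma_2)|$. By Lemma 1 and $N\le e^{3n}$,
$$|E(it)|\le(2e)^n(N/n)^{\sigma_2}Ne^{6n}|E(\sigma_2)|\le(e^{11}N/n)^{\sigma_2}|E(\sigma_2)|. \tag{3}$$

Put $Y=e^{13}N/n$ and
$$H(s)=\frac{E(s)\,Y^s}{(\sigma_2+2m-s)^{2m}}\prod_{j=1}^{n-1}\frac{2\sigma_2-j-s}{s-j}.$$
Since $E(j)=0$ for $1\le j\le n-1$, this function is holomorphic and bounded in the strip $0\le\operatorname{Re}s\le\sigma_2$.

On the right edge of the strip the product has modulus $1$. On the left edge its modulus is at most
$$\prod_{j=1}^{n-1}\frac{2\sigma_2-j}{j}=\binom{2\sigma_2-1}{n-1}\le4^{\sigma_2}\le e^{2\sigma_2}.$$
So (2) and (3) give, on both edges,
$$|H(s)|\le e^m(2m)^{-2m}Y^{\sigma_2}|E(\sigma_2)|.$$
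By the Phragmén–Lindelöf principle this also holds at $s=\sigma_1$. There the product equals
$$\prod_{i=1}^{n-1}\frac{4m+i}{2m+i}=\prod_{l=1}^{2m}\frac{n-1+2m+l}{2m+l}\ge\Big(\frac n{4m}\Big)^{2m}.$$
Using the first inequality in (2), we obtain
$$\Big(\frac n{4m}\Big)^{2m}\le\Big(2e\cdot\frac94\,Y\Big)^m .$$
Thus $n^2\le72e\,m^2Y$, which is (1). ∎

**Corollary 1.** *Let $D$ have order $n$ and length $N<cn^3/(M+\log n)^2$. Then there are $\sigma>n+M$ and $\tau\in\mathbb R$ such that, on every nonzero Banach space, the function*
$$f(x)=-\|x\|^\sigma\cos(\tau\log\|x\|),\qquad f(0)=0,$$
*satisfies $\sum_ka_kf(kx)=0$ for all $x$ and has no local minimum at $0$. In particular, the lower bound in $(*)$ holds.*

**Proof.** Take a zero $\sigma+i\tau$ of the symbol supplied by Theorem 1. Since $f(x)=-\operatorname{Re}\|x\|^{\sigma+i\tau}$, the difference vanishes. The function $f$ takes negative values arbitrarily near $0$. ∎

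## Ch. 2. TESTS OF CUBIC LENGTH

### 2.1. Interpolation at reciprocals of integers

Let $n\ge2$ and $M\ge2$ be integers. Put
$$b=M-1,\qquad R=n+b-1,\qquad N=2\lceil192R^3/b^2\rceil .$$

**Lemma 1.** *There are $n$ distinct positive integers $k_b,\dots,k_R$ such that the points $y_j=N/k_j$ are at least $128$, and their Lagrange basis polynomials $L_j$ satisfy*
$$\sum_{j=b}^Ry_j^{1-M}|L_j(y)|\le2^{-M-3}\qquad(0\le y\le2).$$

**Proof.** Put $\kappa_j=2R^3/j^2$, $k_R=2R$ and $k_j=k_{j+1}+\lceil\kappa_j-\kappa_{j+1}\rceil$. Then $|k_i-k_j|\ge|\kappa_i-\kappa_j|$ and
$$\kappa_j\le k_j\le\kappa_j+R=\kappa_j\Big(1+\frac{j^2}{2R^2}\Big)\le\frac{3R^3}{j^2}.$$
Hence $y_j\ge128(j/b)^2$. For $0\le y\le2$,
$$|L_j(y)|\le\prod_{i\ne j}\frac{y_i}{|y_i-y_j|}=\prod_{i\ne j}\frac{k_j}{|k_j-k_i|}\le e^{j^2/(2R)}\prod_{\substack{b\le i\le R\\ i\ne j}}\frac{i^2}{|i^2-j^2|}.$$
The last product, extended to all $1\le i\le R$ with $i\ne j$, equals
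$$\frac{2\,R!^2}{(R-j)!\,(R+j)!}=2\prod_{l=1}^j\Big(1-\frac j{R+l}\Big)\le2e^{-j^2/(2R)}.$$
Removing the factors with $i<b$ multiplies it by at most $j^{2b-2}/(b-1)!^2$. Since $(b-1)!\ge(b/e)^{b-1}$, we get $|L_j(y)|\le2(ej/b)^{2b-2}$. Consequently
$$\sum_jy_j^{-b}|L_j(y)|\le\frac{2e^{2b-2}}{128^b}\sum_{j\ge b}\frac{b^2}{j^2}\le\frac b{32}\Big(\frac{e^2}{128}\Big)^{b-1}\le2^{-b-4}.\qquad∎$$

### 2.2. Sufficient conditions of order $n$

We keep the notation of 2.1. Interpolation weights have both signs, whereas a test needs a maximum principle. We obtain one by pairing each node $k_j$ with a second node that is a power of two times $k_j$.

**Theorem 1.** *There is a difference $D$ of order $n$ and length $N$, with at most $2n+2$ positive nodes, that has the following property. If $g(0)=0$, $g(h)/h^{n+M}$ is bounded on $(0,N\delta]$, and $Dg\ge0$ on $(0,\delta]$, then $g\ge0$ on $(0,N\delta]$.*

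**Proof.** Write $y_j=w_jx_j$, where $w_j$ is a power of $2$ and $1<x_j\le2$. Give $\mathbb R^n$ the norm $\|\gamma\|=\sum_jw_j|\gamma_j|$, and consider the system
$$\gamma_j=y_j^{-M}\Big(L_j(1)-L_j(0)-2^{M-1}L_j(2)-\sum_iw_i|\gamma_i|\,x_i^ML_j(x_i)\Big). \tag{1}$$
By Lemma 2.1.1 and $w_j\le y_j$, the right side is a $\frac18$-Lipschitz function of $\gamma$. Its norm at $\gamma=0$ is at most $(2+2^{M-1})2^{-M-3}\le\frac18$. So (1) has a solution with $\|\gamma\|\le\frac17$.

Define
$$Au(t)=u(t)-\tfrac12u(t/2)-\sum_j\Big(w_j|\gamma_j|\,u(t/x_j)+\gamma_j\,u(t/y_j)\Big).$$
For $g(0)=0$, put $u(t)=g(t)/t^{n+M}$ and
$$Dg(h)=n!\,N^{-n}(Nh)^{n+M}Au(Nh).$$
This is a linear combination, with constant coefficients, of the values $g(kh)$ at the integers $k=N$, $N/2$, $w_jk_j$ and $k_j$. All but the first are less than $N$. We complete it by setting $a_0=-\sum_{k\ge1}a_k$.

To check the order, let $\deg q\le n-1$ and $Q(y)=y^Mq(y)$. Multiply (1) by $Q(y_j)$ and sum over $j$. The Lagrange formula gives
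$$Q(1)-\tfrac12Q(2)-\sum_j\Big(w_j|\gamma_j|\,Q(x_j)+\gamma_jQ(y_j)\Big)=q(0).$$
Taking $q(y)=y^{n-s}$ yields $Dh^s=0$ for $s=1,\dots,n-1$, and $Dh^n=n!\,h^n$.

Now let $g$ be as in the statement, so that $Au\ge0$ on $I=(0,N\delta]$. Put
$$U(t)=u(t)-\tfrac12u(t/2),\qquad \mu=\sup_I\max(0,-u,-U)<\infty .$$
For $w=2^d$ and $t\in I$, telescoping gives
$$wu(t)-u(t/w)=\sum_{l=0}^{d-1}2^{d-l}U(t/2^l)\ge-(2w-2)\mu .$$
The $j$-th summand in the definition of $Au(t)$ equals
$$|\gamma_j|\big(w_ju(t/x_j)-u(t/y_j)\big)+(|\gamma_j|+\gamma_j)\,u(t/y_j),$$
so it is at least $-2w_j|\gamma_j|\mu$. Therefore $Au\ge0$ implies $U\ge-\frac27\mu$ on $I$. It follows that $u\ge-(\frac27+\frac12)\mu$ on $I$. Hence $\mu\le\frac{11}{14}\mu$, and $\mu=0$. ∎

**Theorem 2.** *For every $n\ge2$ there is a difference $D$ of order $n$ and length $N\le3072n^3$, with at most $8n$ nodes, that has the following property. If $g(0)=0$, $g$ is bounded on $(0,N\delta]$, $g(h)=o(h^{n-1})$, and $Dg\ge0$ on $(0,\delta]$, then $g\ge0$ on $(0,N\delta]$. The symbol of $D$ is positive on $(n-1,\infty)$.*

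**Proof.** We use the dyadic factors $S_jg(h)=g(2h)-2^jg(h)$ of [2]. Suppose that $j\le n-1$, $g=o(h^{n-1})$ and $S_jg\ge0$ on $(0,\delta]$. Then, for $0<h\le2\delta$,
$$g(h)\ge2^{jl}g(h/2^l)\to0\qquad(l\to\infty),$$
so $g\ge0$ on $(0,2\delta]$.

For $n\le4$ take $D=S_1\cdots S_{n-1}$. For $n\ge5$, let $D'$ be given by Theorem 1 with order $n-3$ and $M=2$, and take
$$D=D'S_{n-3}S_{n-2}S_{n-1}.$$
Its length is $8\cdot384(n-3)^3$, and it has at most $4(2n-4)$ positive nodes. Removing the factors one at a time proves the stated implication.

The symbol $P$ is the product of the symbols of the factors, so it vanishes at $1,\dots,n-1$. If $P(\sigma)\le0$ for some $\sigma>n-1$, then $g=-h^\sigma$ violates the implication. Thus $P>0$ on $(n-1,\infty)$. It remains to multiply $D$ by $n!/P(n)$ and to set $a_0=-\sum_{k\ge1}a_k$. ∎

**Corollary 1.** *The estimates $(*)$ hold.*

**Proof.** The lower bound is Corollary 1.2.1. The upper bound follows from Theorem 2 for $M\le1$, and from Theorem 1 for $2\le M\le n$. ∎

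**Corollary 2.** *Let $D$ be the difference of Theorem 2, let $X$ be a Banach space, and let $f(x_0+x)-f(x_0)=o(\|x\|^{n-1})$. If*
$$\sum_ka_kf(x_0+k\lambda x)\ge\alpha\lambda^n\qquad(\|x\|=1,\ 0<\lambda\le\delta),$$
*then $f(x_0+x)\ge f(x_0)+\alpha\|x\|^n/n!$ for all small $x$. Moreover, $D$ has the MZ property.*

**Proof.** Decrease $\delta$ so that $f$ is bounded on the closed ball of radius $N\delta$ about $x_0$. For each unit $x$, apply Theorem 2 to $g(h)=f(x_0+hx)-f(x_0)-\alpha h^n/n!$. For the MZ property, apply it to $\varepsilon h^n\pm g(h)$ for each $\varepsilon>0$. ∎

## Ch. 3. ASYMPTOTIC CONDITIONS

### 3.1. Conditions with a strict inequality

Call $D$ a *strict test* if $g(0)=0$, $g=O(h^n)$ and $\liminf_{h\downarrow0}Dg(h)/h^n>0$ imply $g\ge0$ near $0$. Every test is a strict test.

In this section we assume
$$P(\sigma)>0\quad\text{for all real }\sigma\ge n. \tag{1}$$
This holds for every difference with exactly $n+1$ nodes, and hence for convex combinations of such differences. Indeed, a sum of $l$ real exponentials has at most $l-1$ real zeros, and the moment conditions account for all of them.

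Trigonometric polynomials below may have arbitrary real frequencies. We use the following classical theorem [10, Theorem 7.1.1]. A characteristic function that is analytic near $0$ is analytic in a horizontal strip containing $\mathbb R$, and is given there by its Fourier integral. The purely imaginary point of each boundary line of this strip is a singular point.

**Lemma 1.** *Under (1), at least one of the following holds.*

*(a) There is a real trigonometric polynomial $u$ such that $g(h)=h^nu(\log h)$ satisfies $Dg(h)\ge h^n$ for all $h>0$ and takes negative values arbitrarily near $0$.*

*(b) $P$ has no zeros in $\operatorname{Re}s\ge n$, and there is a probability measure $\mu$ on $\mathbb R$ with*
$$\frac{n!}{P(n+z)}=\int e^{zt}\,d\mu(t)\qquad(\operatorname{Re}z\ge0).$$

**Proof.** Define $T$ on trigonometric polynomials by $Te^{i\tau t}=P(n+i\tau)e^{i\tau t}$. It preserves real polynomials. For $g(h)=h^nu(\log h)$ we have $Dg(h)=h^n(Tu)(\log h)$.

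Suppose that (a) fails. Then $Tu\ge0$ implies $u\ge0$ for real $u$. Otherwise, by almost periodicity, $(u+\varepsilon)/(\varepsilon\,n!)$ would satisfy (a) for small $\varepsilon>0$. Taking $u=-\cos\tau t$ shows that $P(n+i\tau)\ne0$, so $T$ is invertible.

Put $\phi(\tau)=n!/P(n+i\tau)$. Apply $T^{-1}$ to $|\sum_j\xi_je^{i\tau_jt}|^2$ and evaluate at $t=0$. We get
$$\sum_{j,l}\xi_j\bar\xi_l\,\phi(\tau_j-\tau_l)\ge0.$$
By Bochner's theorem, $\phi$ is the characteristic function of a probability measure $\mu$. It is meromorphic, and by (1) it is regular at every point $-iy$ with $y\ge0$. So its strip contains the closed lower half-plane. This is (b). ∎

**Theorem 1.** *The least length of a strict test of order $n$ satisfying (1) lies between $cn^3/\log^2n$ and $3072n^3$.*

**Proof.** A strict test cannot satisfy (a). Hence (b) holds, and Theorem 1.2.1 applies with $M=0$. The upper bound is Theorem 2.2.2. ∎

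**Example 1.** For every $n\ge3$ the ordinary forward difference satisfies (a). Its symbol is
$$P(s)=n^s\Big(1-n\big(1-\tfrac1n\big)^s+\tbinom n2\big(1-\tfrac2n\big)^s-\cdots\Big).$$
For large $\operatorname{Re}s$, expand $1/P$ as an absolutely convergent geometric series. The number $1-2/n$ is not a power of $1-1/n$, and all remaining bases are smaller than $1-2/n$. So the coefficient of $n^{-s}(1-2/n)^s$ is $-\binom n2<0$. By uniqueness of Fourier transforms, this excludes (b).

Thus $f(x)=\|x\|^nu(\log\|x\|)$ satisfies $|f(x)|\le K\|x\|^n$, and its $n$-th forward difference at $0$ is at least $\lambda^n$ in every unit direction. Yet $0$ is not a local minimum. The literal analogue of [1, §1.3, Theorem 9] is false in every order $n\ge3$.

### 3.2. The MZ property of divided differences

Lemma 1.1.1 also restricts the MZ property, although that property does not involve a zero-free half-plane.

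**Theorem 1.** *If a difference of order $n$ with nodes $0<b_1<\dots<b_n=N$ has the MZ property, then $N\ge cn^2/\log^2n$.*

**Proof.** Put $G(\theta)=\sum_{k\ge1}a_kk^ne^{i\langle v(k),\theta\rangle}$, and suppose that $G(\theta)=0$ for some $\theta$. Define $g(h)=h^n\cos\langle v(h),\theta\rangle$ on the multiplicative group generated by $p_1,\dots,p_r$, and $g=0$ elsewhere. Then $g=O(h^n)$ and $Dg=0$. But $g(h)/h^n$ does not tend to $0$ along $h=2^{-j}$, contrary to the MZ property.

So $G$ has no zeros. By Lemma 1.1.1, a continuous argument $\beta(t)$ of $P(n+it)=G(t\omega)$ satisfies
$$|\beta(T)-2\beta(T/2)+\beta(0)|\le48\pi\log_2N\qquad(T>0). \tag{1}$$

Let $Z=\sum b_j\xi_j$, where the $\xi_j$ are independent exponential variables of mean $1$. Partial fractions show that $Z$ has density $\sum_jc_jb_j^{-1}e^{-y/b_j}$, where $c_j=\prod_{i\ne j}b_j/(b_j-b_i)$. The formula for a divided difference gives $P(n+z)=n!\sum_jc_jb_j^z$. Hence
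$$P(n+it)=n!\,\frac{\mathbb E\,Z^{it}}{\Gamma(1+it)}.$$

Put $S=\sum b_j\ge n^2/2$ and $T=\frac18\sqrt{S/N}$. Suppose first that $T\ge1$. The variable $Z/S$ has mean $1$ and variance at most $N/S$. Also $|y^{it}-1|\le4T|y-1|$ for $y>0$ and $|t|\le T$. Therefore
$$|\mathbb E(Z/S)^{it}-1|\le\tfrac12\qquad(|t|\le T).$$
Stirling's formula now gives
$$\beta(t)-\beta(0)=t\log S-t\log t+t+O(1)\qquad(0<t\le T).$$
The left side of (1) is thus $T\log2+O(1)$, so $T\le C\log N$. This last bound is trivial when $T<1$. In both cases $N\log^2N\ge cn^2$, which proves the theorem. ∎

## REFERENCES

1. Sadygov M.A. Second-order subdifferential. Extremal problems for operator inclusions (in Russian). Preprint No. 1, Baku State University, 2017.
2. Marcinkiewicz J., Zygmund A. On the differentiability of functions and summability of trigonometrical series. Fund. Math. 26 (1936), 1–43.
3. Ash J.M., Catoiu S., Fejzić H. Gaussian Riemann derivatives. Israel J. Math. 255 (2023), 177–199.
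4. Fejzić H. The Marcinkiewicz–Zygmund property for Riemann differences with geometric nodes. arXiv:2507.11463.
5. Fejzić H., Freiling C. The MZ-property for three-term differences. arXiv:2611.01406.
6. Ash J.M., Catoiu S. Characterizing Peano and symmetric derivatives and the GGR conjecture's solution. Int. Math. Res. Not., 2022.
7. Zhandry M. How to construct quantum random functions. Proc. FOCS, 2012.
8. Low G.H., Kliuchnikov V., Wiebe N. Well-conditioned multiproduct Hamiltonian simulation. arXiv:1907.11679.
9. Titchmarsh E.C. The Theory of the Riemann Zeta-Function. 2nd ed., Oxford, 1986.
10. Lukacs E. Characteristic Functions. 2nd ed., Griffin, London, 1970.
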